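\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Design-Based Event Studies With Interactive Fixed Effects and Feedback in the Adoption Hazard}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study staggered adoption when the timing of treatment depends on both unobserved unit effects and past outcomes. The adoption hazard follows a bounded interactive fixed effects model of known rank $r$. Its factors are unknown and may respond to the unit's history in any way after a known positive delay. Adoption dates are recorded in continuous time, and the number of outcome periods is fixed. Potential outcomes are bounded and satisfy no anticipation, but follow no model. We show that all group-time average effects on the treated are point identified by a nonlinear version of the g-formula. For $r=1$ it suffices that some units of each history adopt shortly after each outcome is measured. For $r\ge2$ we need $r-1$ baseline proxies satisfying a rank condition, and a richness condition on the factors, which we prove holds almost surely for factors driven by nondegenerate Brownian shocks. With finitely many history states and known bounds in the model, we construct an estimator and a finite-sample valid confidence interval that converge at rate $n^{-1/2+\delta}$, for every $\delta>0$, at each such distribution. The rate is uniform over root-$n$ neighborhoods, and in this sense cannot in general be improved to $n^{-1/2}$. Without feedback, the procedures are also robust to replacing the hazard model by parallel trends.
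\end{abstract}

\section{Introduction}

A design-based analysis of staggered adoption starts from a model for the date $A_i$ at which unit $i$ is first treated. A common choice is the Cox model, in which the hazard of adoption at time $a$ is
\begin{equation}\label{eq:cox}
\lambda(a)\exp\{\text{observed covariates of unit $i$}\times\text{coefficients}\}.
\end{equation}
Arkhangelsky, Imbens, Lei, and Luo (2021) show how to use such a model to reweight the two-way fixed effects (TWFE) regression, so that consistency no longer requires parallel trends. Their assignment model leaves out two things. It has no unit effect, since one adoption date per unit is not enough to estimate one. It also cannot depend on past outcomes. These are the two forms of selection that most concern users of panel data: selection on permanent unobservables, and selection on recent shocks (Ashenfelter, 1978). In short panels, researchers usually have to choose between them or commit to a model for the outcomes (Angrist and Pischke, 2009; Bonhomme, 2025).

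In this paper, we show that a design-based analysis can accommodate both. We replace \eqref{eq:cox} with
\begin{equation}\label{eq:hazard}
\sum_{k=1}^r V_{ik}\,\lambda_k(a;\text{ history of unit $i$ before time }a-\Delta).
\end{equation}
The loadings $V_i$ are unobserved and may be related to the potential outcomes in any way. The factors $\lambda_k$ are unknown bounded functions, and $\Delta>0$ is a reaction delay. With $r=1$ and no feedback, the log hazard is a unit effect plus a time effect. With $r=1$ and constant $V_i$, the model is sequential unconfoundedness with a delay. Larger $r$ allows units to respond differently to aggregate shocks.

We begin in Section \ref{sec:id} with identification. Consider the units that are still untreated when the outcome of period $t$ is measured. For the next $\Delta$ units of time their adoption decisions depend on $V_i$ but not on that outcome. As they adopt, the risk set changes, and we see how the total untreated outcome of the risk set varies with its size and composition. This relation is analytic, however irregular the factors are. Continuing it back to the earlier risk sets recovers the missing outcomes of those who adopted before $t$. Repeating this step period by period gives a nonlinear version of the g-formula of Robins (1986). Neither the factors nor the distribution of $V_i$ has to be identified.

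For $r=1$ the argument needs no covariate, proxy or instrument. For $r\ge2$ we track the composition of the risk set with $r-1$ baseline variables that satisfy a rank condition. We then have to learn a function of $r$ variables from its values on a single curve. This is possible if the curve is rich, in the sense that it is not pluripolar. We prove that factors driven by nondegenerate Brownian shocks produce rich curves almost surely, for every $r$.

Analytic continuation is ill-posed, and one might expect these results to come with very slow rates. Section \ref{sec:est} shows otherwise. When the history enters through finitely many states, a minimum distance estimator converges at rate $n^{-1/2+\delta}$, for every $\delta>0$, at each rich distribution and uniformly over its root-$n$ neighborhoods. A confidence interval with finite-sample coverage shrinks at the same rate. A lower bound shows that $\delta$ cannot in general be set to zero. Without feedback, the guarantees hold if either the hazard model or a parallel trends model is correct.

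These results have limits. They use finely recorded adoption dates, although outcomes can be measured infrequently. The rank and the delay are known, as are the bounds used in estimation. The constant in the rate depends on the distribution and is not explicit. The estimator solves a nonconvex problem for which we give no efficient algorithm.

Our results are related to the design-based literature on staggered adoption (Athey and Imbens, 2022; Shaikh and Toulis, 2021), in which adoption dates are random given observables. Arkhangelsky and Imbens (2022) remove unit effects from the assignment model by conditioning on a sufficient statistic. Under staggered adoption their leading statistic, the share of treated periods, determines the treatment path and leaves no variation. The closest papers that allow selection on both unit effects and past outcomes are Arkhangelsky and Hirshberg (2023), Zhang (2026), and Wang and Xu (2026). They recover the unit effects from a growing number of pre-treatment outcomes. Ishimaru (2026) works with a short panel and restricts the outcome process. Here the number of periods is fixed, and pre-treatment outcomes may be uninformative.

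We also draw on duration analysis, where analyticity of Laplace transforms is a classical tool (Elbers and Ridder, 1982). Abbring and van den Berg (2003) identify treatment effects from the timing of events. With single spells they use mixed proportional hazards for both the treatment and the outcome, and covariates independent of the unit effects. Our use of later adoption dates also resembles proximal inference (Miao, Geng, and Tchetgen Tchetgen, 2018), but our baseline variables need not be complete for $V_i$.

Finally, extrapolating a mixture of exponentials goes back to Good and Toulmin (1956), and entire functions of a known argument can be extrapolated with little loss (Batenkov, Demanet, and Mhaskar, 2019). In our problem the argument is unknown, and the function being continued is in general not entire. Diederich and Forn{\ae}ss (1982) constructed a smooth curve that is not pluripolar, while Coman, Levenberg, and Poletsky (2005) showed that graphs of quasianalytic functions are pluripolar. Our proof for Brownian factors tracks a doubling index across scales, an idea we take from Logunov and Malinnikova (2018).

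Throughout, $\|\cdot\|$ denotes the supremum norm of a vector or function and the induced norm of a matrix. We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\sigma_{\min}$ for the smallest singular value, $L'$ for the Jacobian of a map $L$, and $[m]=\{1,\dots,m\}$. Proofs are in Appendix \ref{app}.

\section{Identification With Unknown Factors and Feedback}\label{sec:id}

\subsection{A design-based framework}

Units are i.i.d.\ given the aggregate shocks, which we treat as fixed, and we drop the index $i$. A unit adopts at time $A\in(0,\infty]$. At times $t=0,\dots,T$ we observe an outcome $Y_t\in[0,1]$ and a state $S_t$ in a standard Borel space. The state holds the observed variables to which the factors respond, and it may include $Y_t$. The initial state $S_0$ may include the whole path of exogenous covariates. We also observe baseline variables $X\in[0,1]^r$ with $X_1=1$. For $r=1$, $X$ is just the constant. Adoption is followed until $\bar T=T+\Delta$, so we observe $\one\{A>a\}$ for all $a\le\bar T$.

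Let $Y_t(\infty)\in[0,1]$ and $S_t(\infty)$ be the outcome and the state if the unit never adopts, and put
\[
H_t=(S_0(\infty),\dots,S_t(\infty)),\qquad U_t=(X,\,H_t,\,Y_0(\infty),\dots,Y_t(\infty)).
\]

\begin{assumption}[No anticipation]\label{as:na}
$(Y_t,S_t)=(Y_t(\infty),S_t(\infty))$ whenever $A>t$.
\end{assumption}

\begin{assumption}[Adoption hazard]\label{as:hazard}
There are a random vector $V\in[0,K]^r$, with $K<\infty$, and factors $\lambda(s)\in[0,1]^r$ such that
\[
\P(A>a\mid V,U_T)=\exp\{-V^\top\Lambda(a)\},\qquad \Lambda(a)=\int_0^a\lambda(s)\,ds,\qquad a\in[0,\bar T].
\]
For each $t\in[T]$, the path of $\lambda$ on $[0,t+\Delta]$ is a measurable function of $H_{t-1}$.
\end{assumption}

Equivalently, the unit adopts when $V^\top\Lambda(a)$ crosses an independent standard exponential threshold. The state of period $t\ge1$ may affect the hazard in any way after time $t+\Delta$. The joint distribution of $(V,U_T)$ is unspecified, as are all outcomes and states after adoption.

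\subsection{Causal estimands}

We target the group-time average effects of Callaway and Sant'Anna (2021),
\begin{equation}\label{eq:att}
\tau_{g,t}=\E[Y_t-Y_t(\infty)\mid g-1<A\le g],\qquad 1\le g\le t\le T,
\end{equation}
with the convention that $\tau_{g,t}=0$ if the cohort has probability zero. Effects may vary freely with the unit, the calendar time and the length of exposure. Event-study coefficients are weighted averages of \eqref{eq:att}.

\subsection{Technical assumptions}

Let $\Lambda_{t,h}$ be the path of $\Lambda$ on $[0,t+\Delta]$ when $H_{t-1}=h$. We describe the size and composition of the risk set at time $a$ by
\[
u_{t,h}(a)=\E[X\one\{A>a\}\mid H_{t-1}=h]\in\R^r.
\]
Here and below we use versions that are continuous in $a$.

\begin{assumption}[Rank]\label{as:rank}
For each $t\in[T]$ and almost every $h$, the matrix $\E[XV^\top\one\{A>a\}\mid H_{t-1}=h]$ is nonsingular for all $a\in[0,t+\Delta]$.
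\end{assumption}

For example, suppose that given $H_{t-1}$ the loadings are independent and nondegenerate, and that for $k\ge2$ the conditional mean of $X_k$ given $V$ is a strictly increasing function of $V_k$ alone. Both properties persist among the survivors. The determinant is then a positive multiple of $\E[V_1]\prod_{k\ge2}\mathrm{Cov}(X_k,V_k)>0$, with moments taken among the survivors.

A set $E\subset\C^r$ is \emph{pluripolar} if some plurisubharmonic function $v\not\equiv-\infty$ on $\C^r$ equals $-\infty$ on $E$. The basic example is the zero set of a nonzero entire function $f$, with $v=\log|f|$. Our last assumption is thus a strong form of the requirement that the coordinates of $u_{t,h}$ obey no exact analytic relation.

\begin{assumption}[Richness]\label{as:rich}
For each $t\in[T]$ and almost every $h$, the set $u_{t,h}([t,t+\Delta])\subset\R^r\subset\C^r$ is not pluripolar.
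\end{assumption}

Section \ref{sec:rich} gives primitive conditions for it.

\subsection{A nonlinear g-formula}

\begin{theorem}\label{thm:id}
Let $P$ satisfy Assumptions \ref{as:na}--\ref{as:rich}. Let $\tilde P$ satisfy Assumptions \ref{as:na}--\ref{as:rank} with the same $r$ and $\Delta$, but with any loadings and factors. If $P$ and $\tilde P$ give the same distribution of the observed data, then they give the same joint distribution of $U_T$ and $(\one\{A>a\})_{a\le\bar T}$. In particular, every $\tau_{g,t}$ is point identified.
\end{theorem}

To see the mechanism, take a bounded function $Z$ of $U_t$ and define the entire functions
\begin{equation}\label{eq:LM}
L(z)=\E[Xe^{-V^\top z}\mid H_{t-1}=h],\qquad M(z)=\E[Ze^{-V^\top z}\mid H_{t-1}=h].
\end{equation}
Let $\theta(a)=\E[Z\one\{A>a\}\mid H_{t-1}=h]$. By Assumption \ref{as:hazard},
\begin{equation}\label{eq:rep}
u_{t,h}(a)=L(\Lambda_{t,h}(a)),\qquad \theta(a)=M(\Lambda_{t,h}(a)),\qquad a\in[0,t+\Delta].
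\end{equation}
Assumption \ref{as:rank} says that $L'$ is nonsingular along the path. We can therefore eliminate the unknown factors and write, locally,
\begin{equation}\label{eq:G}
\theta(a)=G(u_{t,h}(a)),\qquad G=M\circ L^{-1}.
\end{equation}
Suppose that the joint distribution of $(X,H_{t-1})$ and the adoption date has been recovered, so that $u_{t,h}$ is known. For $a\ge t$ the left side of \eqref{eq:G} involves only untreated units and is known too. By richness this determines the analytic function $G$. Continuing $G$ along the curve $u_{t,h}$ gives $\theta(a)$ for $a<t$. Since $Z$ may depend on $X$ and $S_t(\infty)$, this supplies the input for period $t+1$.

The counterfactual distribution is thus a composition of maps $G$, one per period. If $r=1$ and $V$ is constant, then $G(u)=u\,\E[Z\mid H_{t-1}=h,A>t]$, and the composition is the usual g-formula. Selection on unit effects appears as curvature in $G$.

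\subsection{Richness of the factor path}\label{sec:rich}

\begin{theorem}\label{thm:rich}
\leavevmode
\begin{enumerate}
\item[(i)] Let $r=1$ and let Assumption \ref{as:hazard} hold. If $\P(t<A\le t+\Delta\mid H_{t-1})>0$ almost surely for each $t\in[T]$, then Assumptions \ref{as:rank} and \ref{as:rich} hold.
\item[(ii)] Let $r\ge2$. Almost every path $B$ of a standard Brownian motion in $\R^r$ has the following property. Let $I\subset[0,\bar T]$ be any compact interval of positive length. Let $\Psi:\R\times\R^r\to[0,1]^r$ be any continuously differentiable map whose derivative in its second argument is everywhere nonsingular. If
\begin{equation}\label{eq:brown}
\lambda(a)=\Psi(a,B(a)),\qquad a\in I,
\end{equation}
then $\Lambda(I)$ is not pluripolar.
\end{enumerate}
For such a path $B$, Assumptions \ref{as:hazard} and \ref{as:rank} imply Assumption \ref{as:rich} whenever, for each $t$ and almost every $h$, the factors have the form \eqref{eq:brown} on some interval $I\subset[t,t+\Delta]$. Both $I$ and $\Psi$ may depend on $(t,h)$.
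\end{theorem}

An example is $\mathrm{logit}\,\lambda_k(a)=f_k(a;\text{history})+B_k(a)$ with $f_k$ piecewise smooth in $a$. The researcher observes neither $B$ nor $\Psi$. Since we condition on the aggregate shocks, the distribution of outcomes may depend on $B$ arbitrarily.

The curve $\Lambda(I)$ in part (ii) is continuously differentiable and has dimension one. It is rich because, on some short time intervals, it oscillates enough to nearly fill a thin $r$-dimensional box, and such boxes occur near every point and at all small scales.

\subsection{Discussion}

Theorem \ref{thm:id} covers selection that leaves no trace before treatment. Let $r=1$, $\lambda\equiv1$ and $V\sim\mathrm{Unif}[0,1]$, with no covariates. Let $Y_t(\infty)=0$ for $t<T$ and $Y_T(\infty)=V$. All units have the same untreated history before $T$, but $\E[V\mid A=a]$ is strictly decreasing in $a$. Every convex combination of later cohorts is therefore a biased control group in period $T$. The information that corrects the bias lies in how $Y_T$ varies across those later cohorts.

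Neither the delay nor the richness condition can simply be dropped.

\begin{remark}[No delay]
Let $r=T=1$ and let $S_1=Y_1$ be binary, with $q_y=\P(Y_1=y,A>1)>0$ and $q_0+q_1<1$. Suppose the hazard may depend on $Y_1$ immediately after time $1$. Choose any $p_y>q_y$ with $p_0+p_1=1$. Let $Y_1(\infty)=y$ with probability $p_y$, and on that event let $V=v_y=\log(p_y/q_y)$. On $[0,1]$ define $\Lambda$ by $\sum_yp_ye^{-v_y\Lambda(a)}=\P(A>a)$, so that $\Lambda(1)=1$. After time $1$, match the observed hazard separately for each $y$. This reproduces the data, so every value strictly between the worst-case bounds on $\E[Y_1(\infty)]$ is possible.
\end{remark}

\begin{remark}[No richness]\label{rem:poor}
Let $r=2$, $T=\Delta=1$ and $\Lambda(a)=(a,\min\{a,1\})$, with no states. Let $V$ be uniform on $\{0,1\}^2$ and let $X_2$ be binary with conditional mean $(1+V_2)/3$, so that Assumption \ref{as:rank} holds. Let $Y_1(\infty)$ be an independent fair coin, and set all other outcomes to zero. Within $\{X_2=1\}$, move a small mass $c$ from $Y_1(\infty)=0$ to $Y_1(\infty)=1$ at $V=(0,1)$, and move mass $c/e$ the other way at $V=(0,0)$. Then $\P(X_2=1,Y_1(\infty)=1,A>a)$ changes by $c(e^{-\min\{a,1\}}-e^{-1})$. This is zero for $a\ge1$, so the observed distribution is unchanged, while $\tau_{1,1}$ changes.
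\end{remark}

\section{Estimation and Inference With Finitely Many States}\label{sec:est}

\subsection{Assignment and outcome models}

We now assume that the state takes finitely many values, for example employment status or an earnings bracket. The outcomes and $X$ may still be continuous. Fix $K\ge1$, $\kappa\in(0,1]$, and the sets $\cH_0,\dots,\cH_{T-1}$ of possible untreated histories.

The assignment model $\cP_D$ consists of all distributions that satisfy Assumptions \ref{as:na} and \ref{as:hazard} with this $K$, have $H_{t-1}\in\cH_{t-1}$, and satisfy
\begin{equation}\label{eq:kappa}
\sigma_{\min}\big(\E[XV^\top\one\{H_{t-1}=h,A>a\}]\big)\ge\kappa
\end{equation}
for all $t\in[T]$, $h\in\cH_{t-1}$ and $a\in[0,t+\Delta]$.

When there is no feedback, meaning that the state is a time-invariant stratum $S_0\in\cH_0$, we can add an outcome model. Let $\cP_O$ consist of all distributions that satisfy Assumption \ref{as:na}, under which $A$ has a density bounded by $K$ on $[0,\bar T]$, and for which
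\begin{equation}\label{eq:pt}
\E[Y_t(\infty)-Y_0\mid A,X,S_0]=X^\top\beta_t(S_0),\qquad \|\beta_t(S_0)\|_1\le K,\qquad t\in[T].
\end{equation}
This is parallel trends with covariates, and it places no factor structure on the hazard. We set $\cP=\cP_D\cup\cP_O$ when there is no feedback, and $\cP=\cP_D$ otherwise.

We call $P\in\cP$ \emph{rich} if every $h\in\cH_{t-1}$ has positive probability and Assumption \ref{as:rich} holds. For $r=1$, under either model, this just says that $\P(H_{t-1}=h,\,t<A\le t+\Delta)>0$ for all $t$ and $h$.

\subsection{Minimum distance estimator}

Let $\cZ$ be the finite collection of observed variables
\[
X_k\one\{(S_0,\dots,S_t)=h\}\quad(0\le t\le T),\qquad (Y_t-Y_0)\one\{(S_0,\dots,S_{t-1})=h\}\quad(1\le t\le T),
\]
where $k\in[r]$ and $h$ ranges over all state sequences of the appropriate length. Define
\[
\psi(P)=\big(\E_P[Z\one\{A>a\}]:\ Z\in\cZ,\ a\in[0,\bar T]\big),
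\]
and let $\hat\psi$ be its sample analog based on $n$ units. Fix $(g,t)$ and write $\tau(P)$ for $\tau_{g,t}$. Our estimator is $\hat\tau=\tau(\hat P)$, where $\hat P\in\cP$ minimizes $\|\psi(\hat P)-\hat\psi\|$ to within $1/n$.\footnote{The set $\psi(\cP)$ consists of uniformly Lipschitz functions and is separable, so $\hat P$ can be chosen measurably from a fixed countable subset of $\cP$.} Our confidence interval $\hat C_{1-\alpha}$ is the convex hull of
\[
\big\{\tau(\tilde P):\ \tilde P\in\cP,\ \|\psi(\tilde P)-\hat\psi\|\le\eps_n\big\},\qquad \eps_n=\frac{4+\sqrt{2\log(|\cZ|/\alpha)}}{\sqrt n}.
\]

\subsection{Rate of convergence and coverage}

The main step is to show that the causal effect is almost a Lipschitz function of the observed moments.

\begin{theorem}\label{thm:stable}
Let $P\in\cP$ be rich, with $P(g-1<A\le g)>0$. For every $\delta\in(0,1)$ there is $C<\infty$, depending on $P$, $\cP$ and $\delta$, such that
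\[
|\tau(\tilde P)-\tau(P)|\le C\,\|\psi(\tilde P)-\psi(P)\|^{1-\delta}\qquad\text{for all }\tilde P\in\cP.
\]
\end{theorem}

The exponent does not depend on the rank, the number of periods, the length of the delay, or the distance over which we extrapolate. These affect only the constant. The alternative $\tilde P$ need not be rich, and its factors need not be close to those of $P$.

The map $G$ in \eqref{eq:G} typically has singularities at a finite distance from the data, and a direct continuation argument would give an exponent below one. The proof instead works in the space of cumulative factors. There the singularities lie on the hypersurface $\{\det L'=0\}$, which is removable for plurisubharmonic functions that are bounded above. Liouville's theorem then shows that, on a logarithmic scale, the error before time $t$ is no larger than the error after it.

\begin{theorem}\label{thm:rate}
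\leavevmode
\begin{enumerate}
\item[(i)] For every $n$ and every $P\in\cP$, we have $\P(\tau(P)\in\hat C_{1-\alpha})\ge1-\alpha$ under sampling from $P$.
\item[(ii)] Let $P$ be as in Theorem \ref{thm:stable}. Let the sample be i.i.d.\ from any distribution $Q_n$, and put $\nu_n=\|\psi(Q_n)-\psi(P)\|$. For every $\delta\in(0,1)$,
\[
|\hat\tau-\tau(P)|+\mathrm{length}(\hat C_{1-\alpha})=O_\P\big((n^{-1/2}+\nu_n)^{1-\delta}\big).
\]
If $Q_n\in\cP$, the same holds with $\tau(Q_n)$ in place of $\tau(P)$.
\end{enumerate}
\end{theorem}

Coverage does not require richness, so the researcher does not have to verify it. Taking $\nu_n=O(n^{-1/2})$ gives the rate stated in the introduction. Since $Q_n$ need not belong to $\cP$, part (ii) also covers local misspecification. For instance, rounding adoption dates up to a grid of mesh $1/J$ changes $\psi$ by $O(1/J)$, so $J\ge\sqrt n$ preserves the rate.

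\begin{remark}
We do not claim that the rate is uniform over all of $\cP$. Remark \ref{rem:poor} shows that for $r=2$ even uniform consistency can fail. For $r=1$ we do not know whether $C$ can be chosen uniformly over distributions whose adoption probabilities are bounded below.
\end{remark}

\subsection{A lower bound}

Some loss relative to $n^{-1/2}$ is unavoidable, even with one known factor and no feedback.

\begin{theorem}\label{thm:lower}
Let $r=T=\Delta=K=1$ and $\kappa=0.1$, with no states. There are rich distributions $P,P_n\in\cP_D$, all with $\lambda\equiv1$, such that $\|\psi(P_n)-\psi(P)\|=o(n^{-1/2})$ and every estimator $\tilde\tau$ satisfies
\[
\liminf_{n\to\infty}\ \max_{Q\in\{P,P_n\}}\P_Q\left(|\tilde\tau-\tau_{1,1}(Q)|\ge n^{-1/2}\exp\Big\{\frac{\log n}{3\log\log n}\Big\}\right)\ge\frac12 .
\]
\end{theorem}

In this model the price of the unit effect is therefore larger than every power of $\log n$ and smaller than every power of $n$.

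\section{Conclusion}

A unit effect in the adoption hazard cannot be estimated from one adoption date, but treatment effects can be recovered without estimating it. If the hazard has a factor structure and reacts to outcomes with a delay, the order in which untreated units later adopt reveals how earlier adopters were selected. Under rank and richness conditions this identifies dynamic effects in a short panel with no outcome model. With finitely many states, it does so at nearly the parametric rate. Practical algorithms, and rates for continuous states, remain open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbring, J. H. and G. J. van den Berg (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71.
\item Angrist, J. D. and J.-S. Pischke (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.
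\item Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.
\item Arkhangelsky, D. and G. W. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25.
\item Arkhangelsky, D., G. W. Imbens, L. Lei, and X. Luo (2021). Design-robust two-way-fixed-effects regression for panel data. arXiv:2107.13737.
\item Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. \emph{Review of Economics and Statistics} 60.
\item Athey, S. and G. W. Imbens (2022). Design-based analysis in difference-in-differences settings with staggered adoption. \emph{Journal of Econometrics} 226.
\item Batenkov, D., L. Demanet, and H. N. Mhaskar (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35.
\item Bedford, E. and B. A. Taylor (1982). A new capacity for plurisubharmonic functions. \emph{Acta Mathematica} 149.
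\item Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.
\item Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225.
\item Coman, D., N. Levenberg, and E. A. Poletsky (2005). Quasianalyticity and pluripolarity. \emph{Journal of the American Mathematical Society} 18.
\item Diederich, K. and J. E. Forn{\ae}ss (1982). A smooth curve in $\C^2$ which is not a pluripolar set. \emph{Duke Mathematical Journal} 49.
\item Elbers, C. and G. Ridder (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49.
\item Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43.
\item H\"ormander, L. (1994). \emph{Notions of Convexity}. Birkh\"auser.
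\item Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\item Josefson, B. (1978). On the equivalence between locally polar and globally polar sets for plurisubharmonic functions on $\C^n$. \emph{Arkiv f\"or Matematik} 16.
\item Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.
\item Logunov, A. and E. Malinnikova (2018). Quantitative propagation of smallness for solutions of elliptic equations. \emph{Proceedings of the International Congress of Mathematicians}.
\item Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.
\item Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7.
\item Shaikh, A. M. and P. Toulis (2021). Randomization tests in observational studies with staggered adoption of treatment. \emph{Journal of the American Statistical Association} 116.
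\item Wang, Y. and Y. Xu (2026). Design-robust estimators for causal panel analysis. arXiv:2612.19704.
\item Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\end{list}}

\appendix
\section{Proofs}\label{app}

\subsection{Setup and preliminaries}

We abbreviate plurisubharmonic to psh. The results from pluripotential theory that we use are stated in Section \ref{app:misc}.

Fix $t\in[T]$ and put $b=t+\Delta$. A \emph{representation} is a triple $(L,M,x)$ in which $L:\C^r\to\C^r$ and $M:\C^r\to\C$ are entire, $x:[0,b]\to\R^r$ is continuous, and $L'(x(a))$ is nonsingular for every $a$. We write $u=L\circ x$ and $\theta=M\circ x$, and call the representation \emph{rich} if $u([t,b])$ is not pluripolar.

We can cover $[t,b]$ by finitely many intervals, each mapped by $x$ into a ball on which $L$ is biholomorphic. By Proposition \ref{prop:polar},
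\begin{equation}\label{eq:equiv}
u([t,b])\text{ is pluripolar}\iff x([t,b])\text{ is pluripolar}.
\end{equation}

\begin{lemma}\label{lem:unique}
Let $(L,M,x)$ be a rich representation and $(\tilde L,\tilde M,\tilde x)$ any representation. If $\tilde u=u$ on $[0,b]$ and $\tilde\theta=\theta$ on $[t,b]$, then $\tilde\theta=\theta$ on $[0,b]$.
\end{lemma}

\begin{proof}
For each $a\in[0,b]$, choose a ball $O_a$ around $u(a)$ on which $L$ and $\tilde L$ have holomorphic inverses that send $u(a)$ to $x(a)$ and $\tilde x(a)$, respectively. On $O_a$ let $F_a=M\circ L^{-1}-\tilde M\circ\tilde L^{-1}$. By continuity of $x$ and $\tilde x$, there is a relatively open interval $I_a\ni a$ such that, for $a'\in I_a$, we have $u(a')\in O_a$ and these inverses send $u(a')$ to $x(a')$ and $\tilde x(a')$. For such $a'$, the functions $F_a$ and $F_{a'}$ agree near $u(a')$, and
\[
F_a(u(a'))=\theta(a')-\tilde\theta(a').
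\]
By the identity theorem, the set $\{a:F_a\equiv0\}$ is open and closed in $[0,b]$. Finitely many $I_a$ cover $[t,b]$, so for one of them $u(I_a\cap[t,b])$ is not pluripolar. Since $F_a$ vanishes on this set, $F_a\equiv0$. Hence $F_a\equiv0$ for all $a$, and $\theta=\tilde\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

We show by induction on $t$ that $\E[Z\one\{A>a\}]$ is the same under $P$ and $\tilde P$ for every bounded measurable function $Z$ of $U_t$ and every $a\in[0,\bar T]$. For $t=0$ this holds because $A>0$, so that $U_0$ is observed.

Suppose it holds for $t-1$. Then $H_{t-1}$ has the same distribution under $P$ and $\tilde P$. For almost every $h$, the two versions of $u_{t,h}$ agree at all rational $a$, and hence on $[0,b]$.

Let $Z$ be a bounded function of $U_t$. For $a\ge t$ and bounded $f$, the variable $Zf(H_{t-1})\one\{A>a\}$ is a function of the observed data, by Assumption \ref{as:na}. This proves the claim for $a\ge t$. It also shows that, for almost every $h$, the two versions of $\theta(a)=\E[Z\one\{A>a\}\mid H_{t-1}=h]$ agree on $[t,b]$.

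Under each distribution, \eqref{eq:LM} and \eqref{eq:rep} give a representation with $x=\Lambda_{t,h}$, because $-L'(\Lambda_{t,h}(a))$ is the matrix in Assumption \ref{as:rank}. Under $P$ it is rich. By Lemma \ref{lem:unique}, the two versions of $\theta$ agree on $[0,b]$. Integrating over $h$ completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:rich}}

For part (i), the condition implies $\P(V>0\mid H_{t-1})>0$, which gives Assumption \ref{as:rank}. It also implies that $u_{t,h}([t,t+\Delta])$ is an interval of positive length, and such an interval is not polar. The last statement of the theorem follows from part (ii) and \eqref{eq:equiv}. For part (ii) we first prove a deterministic criterion.

\begin{lemma}\label{lem:box}
Let $E\subset\R^r$ be compact and nonempty, and let $q\ge2$. Suppose that for every $\eta>0$ there is $\rho_0>0$ with the following property. For all $\rho\le\rho_0$ and $z\in E$ there are $c\in\R^r$ and an invertible real matrix $D$ such that
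\begin{equation}\label{eq:box}
\|c-z\|\le\rho/2,\qquad \|D\|\le\rho^2,\qquad \|D^{-1}\|\le\rho^{-q},
\end{equation}
and every point of $[-1,1]^r$ is within $\eta$ of $D^{-1}(E-c)$. Then $E$ is not pluripolar.
\end{lemma}

\begin{proof}
Let $v\not\equiv-\infty$ be psh on $\C^r$. We construct a point of $E$ at which $v$ is finite. Put
\[
\omega(z,s)=\max_{\zeta\in\C^r,\ \|\zeta\|\le s}v(z+\zeta),\qquad N(z,s)=\omega(z,4s)-\omega(z,s).
\]
Let $\gamma$ be the constant in Proposition \ref{prop:convex}. Fix $\eta\le1/4$ with $\log(1/(2\eta))\ge96q^2/\gamma$. Take $z\in E$ and $\rho\le\min\{\rho_0,1/4\}$ with $\rho^{q/2}\le\eta$. Write $N=N(z,\rho)$, $\ell=\log(1/\rho)\ge1$ and $\rho'=\rho^{2q}$. We claim that there is $z'\in E$ with
\begin{equation}\label{eq:step}
\|z'-z\|\le\rho,\qquad N(z',\rho')\le\frac{N}{4q},\qquad \omega(z',\rho')\ge\omega(z,\rho)-6qN\ell.
\end{equation}

\emph{Step 1: moving the center.} If $\|y-z\|\le\rho$, then $\omega(y,2\rho)\ge\omega(z,\rho)$ and $\omega(y,3\rho)\le\omega(z,4\rho)$. Since $\omega(y,s)$ is convex in $\log s$, its slope for $s\le2\rho$ is at most $N/\log(3/2)\le3N$. Thus
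\begin{equation}\label{eq:move}
\omega(y,s)\ge\omega(z,\rho)-3N\log(1/s),\qquad 0<s\le2\rho.
\end{equation}

\emph{Step 2: choosing $z'$.} Take $c$ and $D$ from \eqref{eq:box}, and put $W_y(s)=\max_{\|\zeta\|\le s}v(y+D\zeta)$, again over complex $\zeta$. Then $W_c(1)\ge\omega(c,\rho^q)$ and $W_c(1/\rho)\le\omega(z,4\rho)$. By \eqref{eq:move},
\[
W_c(1/\rho)-W_c(1)\le N+3qN\ell\le4qN\ell,
\]
and convexity gives $W_c(2)-W_c(1)\le4qN$. By Proposition \ref{prop:convex}(b), there is a real $\zeta^*\in[-1,1]^r$ with
\[
v(c+D\zeta^*)\ge W_c(2)-4qN/\gamma.
\]
Choose $z'=c+D\zeta'\in E$ with $\|\zeta'-\zeta^*\|\le\eta$. Then $\|z'-z\|\le\rho/2+2\rho^2\le\rho$. The last inequality in \eqref{eq:step} now follows from \eqref{eq:move}.

\emph{Step 3: $N$ decreases.} We have $W_{z'}(\eta)\ge v(c+D\zeta^*)$ and $W_{z'}(1/2)\le W_c(2)$. By convexity, the slope of $W_{z'}(s)$ in $\log s$ for $s\le\eta$ is at most
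\[
\sigma=\frac{4qN}{\gamma\log(1/(2\eta))}\le\frac{N}{24q}.
\]
By \eqref{eq:box}, $\omega(z',\eta\rho^q)\le W_{z'}(\eta)$ and $\omega(z',\rho')\ge W_{z'}(\rho')$. Therefore
\[
\omega(z',\eta\rho^q)-\omega(z',\rho')\le\sigma\log(\eta/\rho')\le2q\ell\sigma.
\]
The ratio of these two radii is $\eta\rho^{-q}\ge\rho^{-q/2}\ge4$. Using convexity once more,
\[
N(z',\rho')\le\frac{\log4}{q\ell/2}\cdot2q\ell\sigma\le6\sigma\le\frac N{4q}.
\]
This proves \eqref{eq:step}.

\emph{Step 4: iteration.} Applying \eqref{eq:step} repeatedly gives a sequence $(z_j,\rho_j)$. Each step multiplies $\ell$ by $2q$ and divides $N$ by at least $4q$, so $N\ell$ is at least halved. Hence $\omega(z_j,\rho_j)\ge\omega(z,\rho)-12qN\ell$ for all $j$. The points $z_j$ converge to some $z_\infty\in E$, and $\rho_j\to0$. By upper semicontinuity, $v(z_\infty)\ge\limsup_j\omega(z_j,\rho_j)>-\infty$.
\end{proof}

\begin{proof}[Proof of part (ii)]
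We verify the criterion for $E=\Lambda(I)$ with $q=5$. Fix $\eta\in\{1/2,1/3,\dots\}$. Choose a continuously differentiable $F:[0,1]\to\R^r$ with $F(0)=F'(0)=0$ and the following property: for every $w_0\in[0,1]$ and $\|y_0\|_2\le\sqrt r$, there is $w$ with $|w-w_0|\le\eta/4$ and $\|F(w)-y_0\|_2\le\eta/4$. Such an $F$ is obtained by interpolating finitely many points.

For an interval $[s,s+d]$, let $\tilde B(w)=d^{-1/2}\{B(s+dw)-B(s)\}$. Call the interval \emph{good} if $\sup_{w\le1}\|\tilde B(w)-F'(w)\|_2\le\eta/4$. Wiener measure has full support, so this event has a probability $p>0$, which does not depend on $s$ or $d$. The events are independent for nonoverlapping intervals. The probability that some dyadic interval of length $2^{-m}$ in $[0,\bar T]$ contains no good dyadic interval of length $2^{-3m}$ is at most $\bar T2^m(1-p)^{4^m}$, which is summable in $m$. By the Borel--Cantelli lemma, almost surely, for every $\eta$ and all large $m$, each such dyadic interval contains a good one. This event does not involve $I$ or $\Psi$. Fix a path in it.

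Let $z=\Lambda(a)$ with $a\in I$. Given $\rho$, choose $m$ with $\rho/16<2^{-m}\le\rho/8$, and let $d=2^{-3m}$. For $\rho$ small enough, uniformly in $a$, the set $I\cap[a-\rho/4,a+\rho/4]$ contains a dyadic interval of length $2^{-m}$, and hence a good interval $[s,s+d]$. Let $J$ be the derivative of $\Psi$ in its second argument at $(s,B(s))$, and let $\tilde F(w)=\int_0^w\tilde B$. On good intervals $\tilde B$ is uniformly bounded and $\|\tilde F-F\|_2\le\eta/4$. A first-order expansion of $\Psi$ gives
\begin{equation}\label{eq:expand}
\Lambda(s+dw)=\Lambda(s)+dw\,\lambda(s)+d^{3/2}J\tilde F(w)+o(d^{3/2}),
\end{equation}
uniformly over $w\in[0,1]$ and good intervals in $I$.

The map $\Psi(s,\cdot)$ is open with values in $[0,1]^r$, so $\lambda(s)\ne0$. By continuity, $\|J\|$, $\|J^{-1}\|$ and $1/\|\lambda(s)\|$ are bounded on $I$. Let $e_1,\dots,e_r$ be an orthonormal basis with $e_1$ proportional to $J^{-1}\lambda(s)$. Define $c$, and $D$ by its columns, as
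\[
c=\Lambda(s)+\tfrac d2\lambda(s),\qquad D=\big(\tfrac d2\lambda(s),\ d^{3/2}Je_2,\ \dots,\ d^{3/2}Je_r\big).
\]
Then $\|c-z\|\le\rho/4+d/2$, $\|D\|=O(\rho^3)$ and $\|D^{-1}\|=O(d^{-3/2})=O(\rho^{-9/2})$. So \eqref{eq:box} holds with $q=5$ for small $\rho$. By \eqref{eq:expand},
\[
D^{-1}\{\Lambda(s+dw)-c\}=\big(2w-1,\ e_2^\top\tilde F(w),\ \dots,\ e_r^\top\tilde F(w)\big)+o(1).
\]
Given $\zeta\in[-1,1]^r$, use the defining property of $F$ with $w_0=(1+\zeta_1)/2$ and $y_0=\sum_{k\ge2}\zeta_ke_k$. At the resulting $w$, the right side is within $\eta/2+o(1)$ of $\zeta$. Lemma \ref{lem:box} now applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

Let $R=\max\{rK,\bar T\}$. Let $\cC$ be the class of representations such that $\|L(z)\|$ and $|M(z)|$ are at most $Re^{R\|z\|}$, the path $x$ is $R$-Lipschitz with values in $[0,R]^r$, and $\sigma_{\min}(L'(x(a)))\ge\kappa$ for all $a$. By the theorems of Montel and Arzel\`a--Ascoli, $\cC$ is sequentially compact under locally uniform convergence of $(L,M)$ and uniform convergence of $x$.

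\begin{lemma}\label{lem:stable}
Let $(L,M,x)\in\cC$ be rich and let $\delta\in(0,1)$. There is $C<\infty$ such that every $(\tilde L,\tilde M,\tilde x)\in\cC$ satisfies
\[
\sup_{[0,b]}|\tilde\theta-\theta|\le C\Big(\sup_{[0,b]}\|\tilde u-u\|+\sup_{[t,b]}|\tilde\theta-\theta|\Big)^{1-\delta}.
\]
\end{lemma}

\begin{proof}
Suppose not. Then there are $(L_k,M_k,x_k)\in\cC$ such that
\begin{equation}\label{eq:contra}
\eta_k>k\,\eps_k^{1-\delta},
\end{equation}
where $\eta_k$ is the left side above and $\eps_k$ is the quantity in parentheses. The $\eta_k$ are bounded, so $\eps_k\to0$. Below, $C$ denotes constants that do not depend on $k$.

\emph{Step 1: changing the representation.} Pass to a subsequence converging to $(L_*,M_*,x_*)\in\cC$. Then $u_*=u$ on $[0,b]$ and $\theta_*=\theta$ on $[t,b]$. By Lemma \ref{lem:unique}, $\theta_*=\theta$ on $[0,b]$, and so $\eta_k\to0$. The limit may differ from $(L,M,x)$, but it represents the same pair $(u,\theta)$, and we work with it from now on. Put
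\[
\Gamma=x_*([0,b]),\qquad E=x_*([t,b]),\qquad \Omega=\{z\in\C^r:\det L_*'(z)\ne0\}.
\]
By \eqref{eq:equiv}, $E$ is not pluripolar. The set $\Omega$ contains $\Gamma$. It is the complement of the zero set of a nonzero entire function, so it is open and connected.

\emph{Step 2: a holomorphic error function.} Let $F\subset\Omega$ be compact. There is $s>0$ such that, for all large $k$,
\[
\|I_r-L_*'(z)^{-1}L_k'(y)\|\le\tfrac12\qquad\text{whenever }z\in F,\ \|y-z\|\le s.
\]
For large $k$ and all $z\in F$, the map $y\mapsto y-L_*'(z)^{-1}\{L_k(y)-L_*(z)\}$ is therefore a contraction of the polydisc $\{\|y-z\|\le s\}$ into itself. Its fixed point $y_k(z)$ is the unique solution there of
\[
L_k(y_k(z))=L_*(z).
\]
It is holomorphic in the interior of $F$, and $y_k(z)\to z$ uniformly on $F$. On the same polydisc,
\begin{equation}\label{eq:inverse}
\|y-y'\|\le C\|L_k(y)-L_k(y')\|.
\end{equation}
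Letting $F$ grow slowly with $k$, we obtain functions $f_k=M_k\circ y_k-M_*$. On each relatively compact open subset of $\Omega$, they are holomorphic for large $k$ and tend to zero uniformly.

Take $z=x_*(a)$. Both $y_k(z)$ and $x_k(a)$ tend to $z$, uniformly in $a$. Their images under $L_k$ are $u(a)$ and $u_k(a)$. By \eqref{eq:inverse}, they are at most $C\eps_k$ apart. The $M_k$ are uniformly Lipschitz on bounded sets, so
\[
\big|f_k(x_*(a))-\{\theta_k(a)-\theta(a)\}\big|\le C\eps_k,\qquad a\in[0,b].
\]
Combining this with \eqref{eq:contra}, for large $k$,
\begin{equation}\label{eq:twosizes}
\max_\Gamma|f_k|\ge\eta_k/2,\qquad \max_E|f_k|\le(C+1)\eps_k\le\eta_k^{1/(1-\delta)}.
\end{equation}

\emph{Step 3: the error has a single order of magnitude.} Let $v_k=\log|f_k|/\log(1/\eta_k)$. On each relatively compact subdomain of $\Omega$ containing $\Gamma$, the $v_k$ are eventually psh and nonpositive. By \eqref{eq:twosizes},
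\[
\max_\Gamma v_k\ge-1-o(1),\qquad \max_Ev_k\le-1/(1-\delta).
\]
By Proposition \ref{prop:compact} and a diagonal argument, a subsequence converges in $L^1_{\rm loc}(\Omega)$ to a psh function $v\le0$ with $v\not\equiv-\infty$. By Proposition \ref{prop:liouville}, $v$ is a constant $v_0$. Proposition \ref{prop:compact} gives $v_0\ge\limsup_k\max_\Gamma v_k\ge-1$. It also gives $\limsup_kv_k=v_0$ outside a pluripolar set, and hence at some point of $E$. Thus $v_0\le-1/(1-\delta)<-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
For $t\in[T]$ and $h\in\cH_{t-1}$, let $Z$ be either $Y_t(\infty)-Y_0$ or one of the variables $X_k\one\{S_t(\infty)=s\}$. Put
\[
u(a)=\E[X\one\{H_{t-1}=h,A>a\}],\qquad \theta(a)=\E[Z\one\{H_{t-1}=h,A>a\}].
\]
Under every distribution in $\cP$, this pair has a representation in $\cC$. For $\cP_D$, multiply the functions in \eqref{eq:LM} by $\P(H_{t-1}=h)$, take $x=\Lambda_{t,h}$, and use \eqref{eq:kappa}. For $\cP_O$, take $L(z)=z$ and $x=u$, which is $K$-Lipschitz. Then $M(z)=z^\top\beta_t$ for the outcome, by \eqref{eq:pt}. For the other variables $M(z)$ is $z_k$ or $0$, because the state is time-invariant. Under $P$ these representations are rich.

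Let $\eps=\|\psi(\tilde P)-\psi(P)\|\le2$. Let $d_t$ be the largest difference between the two versions of $\theta(a)$, over $h$, $Z$ and $a\in[0,\bar T]$, and set $d_0=\eps$. The two versions of $u$ in period $t$ differ by at most $d_{t-1}$. By Assumption \ref{as:na}, the two versions of $\theta$ differ by at most $\eps$ on $[t,\bar T]$. For any $\delta'\in(0,1)$, Lemma \ref{lem:stable} gives
\[
d_t\le\eps+C(d_{t-1}+\eps)^{1-\delta'}.
\]
Choosing $\delta'$ with $(1-\delta')^T\ge1-\delta$, we obtain $\max_td_t\le C\eps^{1-\delta}$.

Finally,
\[
\tau_{g,t}=\frac{\E[(Y_t-Y_0)\one\{g-1<A\le g\}]-\E[(Y_t(\infty)-Y_0)\one\{g-1<A\le g\}]}{\P(g-1<A\le g)}.
\]
The first expectation and the denominator are finite linear combinations of coordinates of $\psi$. The second expectation is $\sum_h\{\theta(g-1)-\theta(g)\}$ with $Z=Y_t(\infty)-Y_0$. The denominator is positive under $P$, so the bound holds for small $\eps$. Since $|\tau|\le1$, it holds for all $\eps$ after enlarging $C$.
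\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Let the sample come from any distribution $Q$. For $Z\in\cZ$, let $\xi_Z$ be the supremum over $a$ of the absolute difference between the sample and population means of $Z\one\{A>a\}$. Symmetrize, and order the units by adoption date. This bounds $\E[\xi_Z]$ by $2/n$ times the expected maximal absolute partial sum of $n$ independent signs with weights $|Z_i|\le1$. Doob's inequality gives $\E[\xi_Z]\le4/\sqrt n$. Changing one unit changes $\xi_Z$ by at most $2/n$. By the bounded differences inequality and a union bound,
\begin{equation}\label{eq:conc}
\P\big(\|\hat\psi-\psi(Q)\|>(4+y)/\sqrt n\big)\le|\cZ|e^{-y^2/2},\qquad y>0.
\end{equation}
This proves (i).

For (ii), \eqref{eq:conc} gives $\|\hat\psi-\psi(P)\|=O_\P(n^{-1/2}+\nu_n)$. By the definition of $\hat P$,
\[
\|\psi(\hat P)-\psi(P)\|\le2\|\hat\psi-\psi(P)\|+1/n.
\]
Every $\tilde P$ that enters $\hat C_{1-\alpha}$ has $\|\psi(\tilde P)-\psi(P)\|\le\eps_n+\|\hat\psi-\psi(P)\|$. Apply Theorem \ref{thm:stable} to $\hat P$, to each such $\tilde P$, and to $Q_n$ when it belongs to $\cP$. \qed

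\subsection{Proof of Theorem \ref{thm:lower}}

Let $V\sim\mathrm{Unif}[0,1]$, $\lambda\equiv1$ and $Y_0=0$. Let $Y_1=0$ if $A\le1$. Given $V$, let $Y_1(\infty)$ be Bernoulli with mean $\{1+m(V)\}/2$, where $|m|\le1$. On $[0,2]$ the density of $A$ is
\[
f(a)=\int_0^1ve^{-av}dv\ge(1-3e^{-2})/4>0.1,
\]
so these distributions belong to $\cP_D$ and are rich. Let $P$ correspond to $m=0$.

For large $n$, set $\eps=1/(\sqrt n\log n)$ and $k=\lfloor\log n/(2\log\log n)\rfloor$. Define
\[
p(a)=e^{-a/k}-e^{-2/k},\qquad \Phi(a)=\eps\Big(\frac{p(a)}{p(1)}\Big)^{k-1}\int_0^{1/k}e^{-av}dv.
\]
For $k\ge3$ we have $p(1)\ge1/(2k)$. Since $p$ is convex and $p(2)=0$, we have $p(0)\ge2p(1)$. By the binomial theorem, $\Phi(a)=\int_0^1m(v)e^{-av}dv$ for the step function
\[
m(v)=\eps\,p(1)^{1-k}\binom{k-1}{j}(-e^{-2/k})^{k-1-j},\qquad \frac jk\le v<\frac{j+1}k.
\]
For large $n$, $|m|\le\eps(4k)^k\le\eps\sqrt n\le1$. Let $P_n$ correspond to this $m$.

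The observed distributions under $P$ and $P_n$ agree on $\{A\le1\}$. They agree on $\{A>2\}$ because $\Phi(2)=0$. For $a\in(1,2]$, the density of $(A,Y_1)$ is $f(a)/2$ under $P$ and $\{f(a)\mp\Phi'(a)\}/2$ under $P_n$. On this interval $0\le p\le p(1)$ and $|p'|\le1/k$, so $|\Phi'|\le3\eps$. The chi-square divergence for one unit is therefore
\[
\int_1^2\frac{\Phi'(a)^2}{f(a)}\,da\le90\eps^2=o(1/n).
\]
It follows that $\|\psi(P_n)-\psi(P)\|=o(n^{-1/2})$, and that the total variation distance between the two $n$-samples tends to zero. On the other hand,
\[
|\tau_{1,1}(P_n)-\tau_{1,1}(P)|=\frac{\Phi(0)-\Phi(1)}{2\,\P(A\le1)}\ge\frac{\eps(2^{k-1}-1)}{2k}
=n^{-1/2}\exp\Big\{\Big(\frac{\log2}2-o(1)\Big)\frac{\log n}{\log\log n}\Big\}.
\]
Since $(\log2)/2>1/3$, this eventually exceeds twice the threshold in the theorem. No estimate is then within the threshold of both values, so the two error probabilities sum to at least $1-o(1)$. \qed

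\subsection{Miscellaneous}\label{app:misc}

\begin{proposition}[Josefson, 1978; Klimek, 1991, Section 4.7]\label{prop:polar}
Suppose that each point of a set has a connected neighborhood on which some psh function, not identically $-\infty$, equals $-\infty$ on the set. Then the set is pluripolar. Consequently, the zero set of a nonzero holomorphic function on a domain is pluripolar, and biholomorphic maps preserve pluripolarity. Countable unions of pluripolar sets are pluripolar.
\end{proposition}

\begin{proposition}[H\"ormander, 1994, Section 3.2; Bedford and Taylor, 1982]\label{prop:compact}
Let $v_k\le0$ be psh on a domain in $\C^r$. Either $v_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a psh function $v\not\equiv-\infty$. Along that subsequence, $\limsup_k\max_Fv_k\le\max_Fv$ for every compact $F$, and $\limsup_kv_k=v$ outside a pluripolar set.
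\end{proposition}

\begin{proposition}[Klimek, 1991, Section 2.9]\label{prop:liouville}
Let $v$ be psh and bounded above on the complement of the zero set of a nonzero entire function on $\C^r$. Then $v$ extends to a psh function on $\C^r$ that is bounded above, and is therefore constant.
\end{proposition}

\begin{proposition}\label{prop:convex}
Let $v\not\equiv-\infty$ be psh on $\C^r$, and let $W(s)=\max_{\|\zeta\|\le s}v(\zeta)$.
\begin{enumerate}
\item[(a)] $W(s)$ is finite, nondecreasing, and convex in $\log s$.
\item[(b)] There is $\gamma\in(0,1)$, depending only on $r$, such that $W(1)\le\gamma\max_{[-1,1]^r}v+(1-\gamma)W(2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is Hadamard's three-circles theorem for subharmonic functions, applied on each complex line through the origin. For (b), normalize so that $W(2)=0$. The harmonic measure of $[-1,1]$ in the disc of radius $2$ is at least some $\gamma_1\in(0,1)$ on the closed unit disc. By the two-constants theorem, a nonpositive subharmonic function on the larger disc that is at most $-m$ on $[-1,1]$ is at most $-\gamma_1m$ on the unit disc. Applying this to one coordinate at a time gives (b) with $\gamma=\gamma_1^r$.
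\end{proof}

\end{document}
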